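\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\T}{^{\mathrm T}}

\begin{document}
\title{Remainder-Free Beta Bounds for Random Rotation Testing
with Application to Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random rotations give a test for autocorrelation at any chosen lag.
Biswas and Kashlak (2026) obtained a closed form p-value for this test
that is valid up to a factor $C_0>1$ and an additive $O(n^{-1/2})$.
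We remove both losses under the randomization hypothesis. For every
sample size $n$ and every lag $h\le(\sqrt3-1)n$, the absolute sample
autocorrelation is stochastically smaller than the absolute value of a
null Pearson correlation with $n(n-1)/(n-h)+1/2$ degrees of freedom.
The resulting p-value is valid at every level $u$, and its size has
relative error $O(\log^2(e/u)/n)$. Neither $\sqrt3-1$ nor $1/2$ can be
increased. A Student bound covers all remaining lags and every quadratic
form with a symmetric spectrum. For iid noise with $s>2$ moments and no
rotational symmetry, we show that the optimal remainder is
$n^{1-s/2}(\log n)^{-s/2}$, which improves the earlier theorem under
its own hypotheses.
\end{abstract}

\section{Introduction}

A random rotation test compares a quadratic form $x\T Ax$ with the
values $(Mx)\T A(Mx)$, where $M$ is Haar distributed on $SO(n)$. Its
p-value is usually found by simulation or by numerical inversion.
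\citet{BK} proposed an analytic substitute for the sample
autocorrelation $\hat\eta_h$ at lag $h$. Starting from the sub-Gaussian
bound $pv_\vee=\exp\{-(n-2)\hat\eta_h^2/64\}$, their main theorem, the
\emph{beta correction}, states for centred iid noise with a finite third
moment that
\begin{equation}\label{eq:BK}
 \PP(pv_\vee\le u)\le C_0\,I(u;\alpha,1/2)+O(n^{-1/2}),\qquad
 \alpha=\frac{32n(n+2)}{(n-h)(n-2)}.
\end{equation}
Here $I$ is the regularized incomplete beta function and
$C_0=\sqrt\alpha\,\Gamma(\alpha)/\Gamma(\alpha+1/2)$. The remainder
leaves small p-values without a guarantee, and these are the ones that
matter when many lags are tested. In their solar cycle analysis,
$n^{-1/2}\approx0.026$, while the reported p-values include $0.00029$
and $6.7\times10^{-39}$.

In this article, we show that
\begin{equation}\label{eq:pv}
 pv_h=I\left(1-\hat\eta_h^2;\frac\nu2,\frac12\right),\qquad
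 \nu=\frac{n(n-1)}{n-h}+\frac12,
\end{equation}
is an upper bound on the exact two-sided rotation p-value for every data
vector, every $n$, and every $h\le(\sqrt3-1)n$
(Theorem~\ref{thm:main}). For rotation invariant data, this theorem and
Proposition~\ref{prop:sharp} give
$$
 u\left(1-\frac{C\log^2(e/u)}{n}\right)\le\PP(pv_h\le u)\le u,
 \qquad 0<u\le1,
$$
with an absolute constant $C$. For general iid noise with $s>2$ moments,
Theorem~\ref{thm:iid} has a factor tending to one and a remainder of
order $n^{1-s/2}(\log n)^{-s/2}$, uniformly in the lag. The case $s=3$
implies \eqref{eq:BK} with a smaller remainder
(Corollary~\ref{cor:compare}).

Beta laws have served as approximations for serial correlations since
\citet{Dixon} and \citet{Leipnik}; see Section~\ref{sec:auto}. To our
knowledge, no beta law with asymptotically correct variance has been
shown to dominate the sample autocorrelation at all levels and sample
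sizes. Finite sample inequalities are available in related settings.
\citet{DFH} give bounds for serial correlations under reflections, and
\citet{Zou} give a Hanson--Wright inequality under permutations.
\citet{Hallman} dominates unnormalized Gaussian quadratic forms by gamma
laws beyond a threshold. The passage from moment comparisons to tail
comparisons is also familiar, but it typically costs a constant factor,
such as $2e^3/9$ in \citet{Pinelis}. We avoid that cost by splitting off
an exact beta factor and estimating only the moments of what remains.

\begin{remark}[Scope]
The remainder vanishes for rotation invariant data, which includes
Gaussian white noise, and for any exchangeable data after a randomized
rank transform (Corollary~\ref{cor:rank}). For untransformed noise with
only finitely many moments it cannot vanish, as the lower bound in
Theorem~\ref{thm:iid} shows. As in \eqref{eq:BK}, the statistic is not
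corrected for an estimated mean.
\end{remark}

\section{Quadratic Form Statistics}\label{sec:quad}

\subsection{Rotations of Quadratic Forms}

Fix $n\ge2$, $x\in S^{n-1}$, and a symmetric matrix $B\ne0$ with
eigenvalues $\lambda_1,\ldots,\lambda_n$ and spectral radius $\rho(B)$.
Let $T=(Mx)\T B(Mx)$. Since $Mx$ is uniform on the sphere, the law of
$T$ does not depend on $x$. We say that $B$ has a \emph{symmetric
spectrum} if $B$ and $-B$ have the same eigenvalues with multiplicity.
Every weighted adjacency matrix of a bipartite graph has this property.

We write $(a)_j=a(a+1)\cdots(a+j-1)$, and we note that
$\PP(U\ge y)=I(1-y;b,1/2)$ for $U\sim\Beta(1/2,b)$. The starting point
is a factorization.

\begin{lemma}\label{lem:factor}
Let $B$ have a symmetric spectrum and let $b=n/4$. Then $T^2$ has the
law of $UV$, where $U\sim\Beta(1/2,b)$, $V=\sum_i\lambda_i^2D_i$, and
$D\sim\mathrm{Dirichlet}(1/4,\ldots,1/4)$ is independent of $U$.
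Furthermore,
\begin{equation}\label{eq:F}
 F(\zeta):=\prod_{i=1}^n(1-\zeta\lambda_i^2)^{-1/4}
 =\sum_{j\ge0}F_j\zeta^j
 \quad\text{has coefficients}\quad F_j=\frac{(b)_j}{j!}\E V^j.
\end{equation}
\end{lemma}

The proof uses the independence of a Gaussian ratio from its
denominator, as in \citet{vN}. The variable $V$ is a Dirichlet mean, and
\citet{James} gives other identities for such means multiplied by beta
variables. The next theorem is our main tool. It turns bounds on the
integer moments of $V$ into a tail bound for $UV$ with constant one.
Below, $t_m$ is a Student variable with $m\in(0,\infty]$ degrees of
freedom, and $t_\infty$ is standard normal.

\begin{theorem}\label{thm:transfer}
Let $b>1/4$, $\beta=b-1/4$, and $U\sim\Beta(1/2,b)$. Let $V\ge0$ be any
random variable independent of $U$.
\begin{enumerate}
\item[(i)] If $c\ge1$ and $\E V^j\le(b)_j/(cb)_j$ for all integers
$j\ge1$, then
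$$\PP(UV\ge y)\le I(1-y;\,c\beta+1/4,\,1/2),\qquad 0\le y\le1.$$
\item[(ii)] If $v>0$, $R\ge1$, and
$\E V^j\le v^j\prod_{i=0}^{j-1}\{1+(R-1)i/b\}$ for all integers $j\ge1$,
then, with $m=2\beta/(R-2)_+\in(0,\infty]$,
$$\PP(UV\ge y)\le\PP\left(\frac{v}{2\beta}t_m^2\ge y\right),
\qquad y\ge0.$$
\end{enumerate}
\end{theorem}

Part (ii) gives a closed form p-value from two summaries of the matrix.

\begin{theorem}\label{thm:student}
Let $B$ have a symmetric spectrum, and set
$$
 \sigma^2=\frac{2\tr(B^2)}{n(n-1)},\qquad
 R=\frac{n\rho(B)^2}{\tr(B^2)},\qquad m=\frac{n-1}{2(R-2)_+}.
$$
Then $\PP(|T|\ge\sigma z)\le\PP(|t_m|\ge z)$ for all $z\ge0$.
\end{theorem}

The variance of $T$ is $2\tr(B^2)/\{n(n+2)\}$, so $\sigma^2$ exceeds it
only by the factor $(n+2)/(n-1)$.

\subsection{Autocorrelation Statistics}\label{sec:auto}

Let $A$ be the $n\times n$ shift matrix and
$B_h=(A^h+(A^h)\T)/2$ for $1\le h<n$. The sample autocorrelation and its
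randomized version are
$$
 \hat\eta_h=\frac{\sum_{i=1}^{n-h}X_iX_{i+h}}{\sum_{i=1}^nX_i^2},
 \qquad \hat T_{h,x}(M)=(Mx)\T B_h(Mx),
$$
with $\hat\eta_h=0$ if $X=0$. Write $n=qh+r$ with $0\le r<h$. Sorting
the indices by their residue modulo $h$ shows that $2B_h$ is the
adjacency matrix of $r$ paths on $q+1$ vertices and $h-r$ paths on $q$
vertices, as noted by \citet{BK}. Thus $B_h$ has a symmetric spectrum,
$\rho(B_h)\le1$, and $\tr(B_h^2)=(n-h)/2$.

For Gaussian noise, the law of $\hat\eta_h$ can be computed by numerical
inversion \citep{Imhof}. Closed form approximations include the
symmetric beta law for the circular statistic \citep{Dixon,Leipnik} and
the normal law with exact moments \citep{DR}. There are also saddlepoint
formulae \citep{Daniels}, whose relative error is bounded over the whole
support \citep{BP}. These approximations are not accompanied by a
guarantee that the error is conservative. \citet{Ogawara} and
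\citet{Hannan} obtained exact tests by conditioning on alternate
observations, which leads to a different statistic. For non-Gaussian
noise, Berry--Esseen bounds for quadratic forms such as the numerator of
$\hat\eta_h$ are given by \citet{GT}.

\section{Random Rotation Testing}\label{sec:rot}

\subsection{Exact Beta Bound}

With $\nu$ as in \eqref{eq:pv}, define $p(t)=I(1-t^2;\nu/2,1/2)$ for
$0\le t\le1$, so that $pv_h=p(|\hat\eta_h|)$. The following is our main
theorem.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $1\le h\le(\sqrt3-1)n$, and $x\in S^{n-1}$, and let $M$ be
Haar distributed on $SO(n)$. Then
\begin{equation}\label{eq:main}
 \PP\left(|\hat T_{h,x}(M)|\ge t\right)\le
 I\left(1-t^2;\frac\nu2,\frac12\right),\qquad 0\le t\le1.
\end{equation}
Consequently, if the law of $X$ is invariant under $SO(n)$, then
$\PP(pv_h\le u)\le u$ for all $u\in[0,1]$.
\end{theorem}

In practice, one refers
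$\hat\eta_h\sqrt{\nu/(1-\hat\eta_h^2)}$ to Student's distribution with
$\nu$ degrees of freedom. At lag one, $\nu=n+1/2$. Since
$\hat T_{h,x}(M)$ has a symmetric law, halving the bound gives a
one-sided test. Bonferroni's correction over any set of these lags
controls the familywise error rate in finite samples.

Theorem~\ref{thm:student} covers the larger lags. For $h\ge n/2$ we have
$\rho(B_h)=1/2$, so it applies with $\sigma^2=(n-h)/\{n(n-1)\}$ and
$m=(n-1)(n-h)/(4h-3n)_+$.

To establish Theorem~\ref{thm:main}, we need an inequality for closed
walks on paths. The notation $[\zeta^k]$ extracts a power series
coefficient.

\begin{lemma}\label{lem:trace}
Let $h\le n/2$, $c=2n/(n-h)$, and
$g(\zeta)=\sum_{k\ge0}\tr(B_h^{2k})\zeta^k$. Then
$$[\zeta^k]\left\{(1-\zeta)g^2+(c-2)ng\right\}\le0
\qquad\text{for every }k\ge1.$$
\end{lemma}

This allows us to compare the series \eqref{eq:F} with a hypergeometric
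series, term by term.

\begin{lemma}\label{lem:moments}
Let $h\le(\sqrt3-1)n$, $b=n/4$, and $c=2n/(n-h)$. For $B=B_h$, the
variable $V$ of Lemma~\ref{lem:factor} satisfies
$\E V^j\le(b)_j/(cb)_j$ for every integer $j\ge1$.
\end{lemma}

Since $c(b-1/4)+1/4=\nu/2$, inequality \eqref{eq:main} follows from
Lemmas~\ref{lem:factor} and~\ref{lem:moments} and
Theorem~\ref{thm:transfer}(i). The second claim of
Theorem~\ref{thm:main} follows because $X/\|X\|$ is uniform on the
sphere given $X\ne0$, and $p$ is a decreasing bijection of $[0,1]$. The
supporting proofs are in the appendix.

\subsubsection{Sharpness of the Bound}

The next result shows that little is lost in the size, the degrees of
freedom, or the range of lags.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for rotation
invariant $X$ with $\PP(X=0)=0$ and $h\le(\sqrt3-1)n$,
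$$\PP(pv_h\le u)\ge u\{1-C\log^2(e/u)/n\},\qquad 0<u\le1.$$
In particular, $\sup_u|\PP(pv_h\le u)-u|=O(1/n)$ uniformly in $h$.
\item[(b)] If \eqref{eq:main} holds with $\nu'$ in place of $\nu$, then
$\nu'<\nu+3n/(n-h)$. If moreover $n=2h$, then $\nu'\le\nu+O(1/n)$.
\item[(c)] If $h/n$ tends to a limit in $(\sqrt3-1,1)$, then for all
large $n$ the inequality \eqref{eq:main} fails at some $t$.
\end{enumerate}
\end{proposition}

\subsection{Noise without Rotational Symmetry}

The randomized normal scores of \citet{BD} carry
Theorem~\ref{thm:main} over to all exchangeable noise, with no moment
or continuity assumption.

\begin{corollary}\label{cor:rank}
Let $X$ be exchangeable and let $R_1,\ldots,R_n$ be its ranks, with ties
broken uniformly at random. Let $Z_{(1)}<\cdots<Z_{(n)}$ be the order
statistics of an independent standard normal sample. If
$h\le(\sqrt3-1)n$ and $pv_h$ is computed from $(Z_{(R_i)})_{i\le n}$,
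then $u\{1-C\log^2(e/u)/n\}\le\PP(pv_h\le u)\le u$ for $0<u\le1$.
\end{corollary}

Indeed, the rank vector is a uniform permutation, so the transformed
series is Gaussian white noise. For the untransformed series, we
determine the order of the best uniform remainder. Put
$$r_n=n^{1-s/2}(\log n)^{-s/2}.$$

\begin{theorem}\label{thm:iid}
Let $s>2$ and $h\le(\sqrt3-1)n$. Let $X_1,\ldots,X_n$ be iid with mean
zero, positive finite variance, and
$\E|X_1|^s\le\mu(\E X_1^2)^{s/2}$. There are $C,\delta>0$, depending
only on $s$ and $\mu$, such that
$$\PP(pv_h\le u)\le(1+Cn^{-\delta})u+Cr_n,\qquad 0\le u\le1.$$
Conversely, there is $c_s>0$ such that, for all large $n$ and every such
$h$, some noise law with $\mu=2$ and some $u\le n^{-s}$ satisfy
$\PP(pv_h\le u)\ge c_sr_n$.
\end{theorem}

No smoothness of the noise law is required. The proof adapts the
classical truncation and tilting argument for moderate deviations under
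polynomial moments \citep{Michel,Nagaev}.

\subsection{Comparison with the Beta Correction}

The beta-corrected p-value given by \eqref{eq:BK} is
$Q(|\hat\eta_h|)$, where
$Q(t)=C_0I(e^{-(n-2)t^2/64};\alpha,1/2)$.

\begin{corollary}\label{cor:compare}
There are absolute constants $n_0$ and $\epsilon_0>0$ such that
$(1+\epsilon_0)p(t)\le Q(t)$ whenever $n\ge n_0$, $h\le(\sqrt3-1)n$, and
$0\le t\le1$. For these $n$ and $h$, the remainder in \eqref{eq:BK} may
therefore be replaced by zero for rotation invariant data, and by
$O(r_n)$ in the setting of Theorem~\ref{thm:iid}.
\end{corollary}

Thus the remainder is $O(n^{-1/2}(\log n)^{-3/2})$ with three moments
and $o(1/n)$ with four. Also, for $n\ge n_0$, the test based on $pv_h$
rejects whenever the test based on $Q(|\hat\eta_h|)$ does, so the
stronger guarantee costs no power.

\section{Summary of Results}

The rotation p-value for autocorrelation is bounded by a single
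incomplete beta function, with no multiplicative constant and no
remainder. Under rotation invariance, the ratio of size to nominal level
tends to one at all levels $u=\exp\{-o(\sqrt n)\}$. Without that
symmetry, the same p-value has a remainder of the best order allowed by
the moments of the noise.

Our argument needs a symmetric spectrum to produce the beta factor. It
does not cover Durbin--Watson statistics of general regression
residuals, or Moran's I on graphs that are not bipartite. Comparable
bounds for these statistics are left open.

\appendix
\section{Technical Results and Proofs}

Throughout, $\phi$ and $\Pb$ are the standard normal density and upper
tail. Positive constants $C,c_1,\delta$ may change from line to line.

\subsection{Proofs from Section~\ref{sec:quad}}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Realize $T$ as $Z\T BZ/\|Z\|^2$ for a standard Gaussian vector $Z$. It
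is independent of $\|Z\|^2/2\sim\mathrm{Gamma}(2b)$. For small $w$,
symmetry of the spectrum gives
$$\E e^{wZ\T BZ/2}=\prod_i(1-w\lambda_i)^{-1/2}=F(w^2),$$
and hence $(2b)_{2j}\E T^{2j}=(2j)!F_j$.

Let $\Gamma_i$ be iid $\mathrm{Gamma}(1/4)$ and take
$D_i=\Gamma_i/\sum_k\Gamma_k$. Then $V$ is independent of
$\sum_k\Gamma_k\sim\mathrm{Gamma}(b)$, and
$\E\exp(\zeta\sum_i\lambda_i^2\Gamma_i)=F(\zeta)$. This proves
\eqref{eq:F}. Since $(2b)_{2j}=4^j(b)_j(b+1/2)_j$ and
$(2j)!=4^jj!(1/2)_j$,
$$\E T^{2j}=\frac{(1/2)_j}{(b+1/2)_j}\E V^j=\E(UV)^j.$$
Bounded random variables are determined by their moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Step 1: weak moments.}
Let $Y$ take values in an interval $(0,y_+)$, $y_+\le\infty$, with a
positive continuous density there. Put $G_Y(y)=\PP(Y\ge y)$ and
$k_Y(y)=-yG_Y'(y)/G_Y(y)$. Call $Y$ \emph{regular} if $k_Y$ is an
increasing bijection of $(0,y_+)$ onto some interval $(0,K_Y)$, and
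denote its inverse by $y_Y$. For $0<k<K_Y$, the function $y^kG_Y(y)$ has
logarithmic derivative $(k-k_Y(y))/y$, so its maximum is at $y_Y(k)$. By
Tonelli's theorem,
$$
 -\log G_Y(y_Y(k))=\int_0^{y_Y(k)}k_Y(y)\frac{dy}y
 =\int_0^k\log\frac{y_Y(k)}{y_Y(\kappa)}\,d\kappa .
$$
Therefore
\begin{equation}\label{eq:W}
 W_Y(k):=\sup_{y>0}y^kG_Y(y)=\exp\int_0^k\log y_Y(\kappa)\,d\kappa .
\end{equation}

\emph{Step 2: the beta factor.}
For $0<y<1$ let $o=y/(1-y)$. In the integral for $G_U(y)$, write the
integration variable as $y+(1-y)w$, and then set $w=1-e^{-x/\beta}$.
This gives
\begin{equation}\label{eq:kU}
 \frac1{k_U(y)}=\int_0^1\frac{(1-w)^{b-1}}{\sqrt{o^2+ow}}\,dw
 =J_\beta(\beta o),
\end{equation}
where
$$
 J_\beta(\gamma)=\int_0^\infty e^{-x}
 \left\{\gamma^2e^{x/(2\beta)}+2\gamma\beta\sinh\frac{x}{2\beta}
 \right\}^{-1/2}dx .
$$
As a function of $\gamma$, $J_\beta$ decreases continuously and strictly
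from $\infty$ to $0$. So $U$ is regular with $K_U=\infty$. Both
$e^{x/(2\beta)}$ and $2\beta\sinh(x/(2\beta))$ decrease in $\beta$.
Hence $J_\beta(\gamma)$ increases in $\beta$ to
$J_\infty(\gamma)=\int_0^\infty e^{-x}(\gamma^2+\gamma x)^{-1/2}dx$.

From now on, let $o=o(k)=y_U(k)/(1-y_U(k))$. Jensen's inequality in
\eqref{eq:kU}, for the density $b(1-w)^{b-1}$ with mean $1/(b+1)$, gives
$k\le b\sqrt{o^2+o/(b+1)}\le bo+1/2$. Thus
\begin{equation}\label{eq:odds}
 o(k)\ge(k-1/2)_+/b.
\end{equation}

\emph{Step 3: a comparison principle.}
Let $\psi$ be positive, smooth, nondecreasing, and log-concave on
$[0,\infty)$. Suppose that $\E V^j\le\prod_{i=0}^{j-1}\psi(i/b)$ for all
$j$, and that $Y$ is regular with
\begin{equation}\label{eq:crit}
 y_Y(k)\ge y_U(k)\,\psi(o(k)),\qquad 0<k<K_Y.
\end{equation}
We claim that $\PP(UV\ge y)\le G_Y(y)$ for all $y$.

Put $\ell(x)=\log\psi(x/b)$ and
$H(k)=\int_0^k\ell((\kappa-1/2)_+)\,d\kappa$. Since $\ell$ is concave,
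the trapezoid rule gives, for every integer $j\ge0$,
$$
 H(j+1/2)=\frac{\ell(0)}2+\int_0^j\ell(x)\,dx
 \ge\sum_{i=0}^{j-1}\ell(i)+\frac{\ell(j)}2.
$$
Since $\ell$ is nondecreasing, $H$ is convex, and $H'(j+1/2)=\ell(j)$.
For $j\le k\le j+1$, H\"older's inequality and the tangent line to $H$
at $j+1/2$ now give
$$\log\E V^k\le\sum_{i=0}^{j-1}\ell(i)+(k-j)\ell(j)\le H(k).$$
Together with \eqref{eq:W}, \eqref{eq:odds}, and \eqref{eq:crit}, this
shows that $W_U(k)\E V^k\le W_Y(k)$ for $0<k<K_Y$. Given $0<y<y_+$, take
$k=k_Y(y)$ and condition on $V$:
$$\PP(UV\ge y)\le y^{-k}W_U(k)\E V^k\le y^{-k}W_Y(k)=G_Y(y).$$
The case $y=0$ is trivial, and $y\ge y_+$ follows by monotonicity.

\emph{Step 4: proof of (i).}
Take $\psi(x)=(1+x)/(c+x)$, which is nondecreasing and log-concave
because $c\ge1$. Take $Y\sim\Beta(1/2,c\beta+1/4)$, which is regular by
Step 2, and let $o^*=y_Y(k)/(1-y_Y(k))$. Then
$$J_{c\beta}(c\beta o^*)=1/k=J_\beta(\beta o)\le J_{c\beta}(\beta o),$$
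so $o^*\ge o/c$. Hence $y_Y(k)\ge o/(c+o)=y_U(k)\psi(o)$, which is
\eqref{eq:crit}.

\emph{Step 5: proof of (ii).}
Let $a=m/2$ and $Y_0=t_m^2/2$. For $a<\infty$, the density of $Y_0$ is
proportional to $y^{-1/2}(1+y/a)^{-a-1/2}$. Put
$\gamma=y/(1+y/a)\in(0,a)$. Writing the integration variable in
$G_{Y_0}(y)$ as $(a+y)e^{x/a}-a$ gives
$$
 \frac1{k_{Y_0}(y)}=\int_0^\infty e^{-x}
 \left\{\gamma^2e^{-x/a}+\gamma a(1-e^{-x/a})\right\}^{-1/2}dx
 \ge J_\infty(\gamma)\ge J_\beta(\gamma).
$$
For $a=\infty$, the same holds with $\gamma=y$ and with the integral
equal to $J_\infty(\gamma)$. The integral decreases strictly in
$\gamma$ from $\infty$ to $1/a$, so $Y_0$ is regular with $K_{Y_0}=a$.
At $y=y_{Y_0}(k)$, the display and \eqref{eq:kU} imply
$\gamma\ge\beta o$. Therefore
$$y_{Y_0}(k)=\frac{\gamma}{1-\gamma/a}\ge\beta o\,(1+\beta o/a).$$
Let $Y=(v/\beta)Y_0$. Since $\beta/a=(R-2)_+$ and $o=y_U(k)(1+o)$,
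$$
 y_Y(k)\ge y_U(k)\,v(1+o)\{1+(R-2)_+o\}\ge y_U(k)\,v\{1+(R-1)o\}.
$$
Step 3 applies with $\psi(x)=v\{1+(R-1)x\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Let $v=\tr(B^2)/n$ and $G_i=\tr(B^{2i})/4$. Then $G_1=bv$,
$G_{i+1}\le\rho(B)^2G_i$, and $R=\rho(B)^2/v\ge1$. Logarithmic
differentiation of \eqref{eq:F} gives $jF_j=\sum_{i=1}^jG_iF_{j-i}$, so
$$
 (j+1)F_{j+1}=G_1F_j+\sum_{i=1}^jG_{i+1}F_{j-i}\le v(b+Rj)F_j.
$$
It follows that
$\E V^{j+1}/\E V^j\le v(b+Rj)/(b+j)\le v\{1+(R-1)j/b\}$. Now apply
Lemma~\ref{lem:factor} and Theorem~\ref{thm:transfer}(ii) with
$\beta=(n-1)/4$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:rot}}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
We first treat one path on $l\ge2$ vertices. Half of its adjacency
matrix has eigenvalues $\lambda_j=\cos(j\pi/(l+1))$, $1\le j\le l$, and
$\sum_j\lambda_j^2=(l-1)/2$. Let $g_l=\sum_j(1-\zeta\lambda_j^2)^{-1}$,
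and write $\zeta=1/\cosh^2\omega$ with $\omega>0$. The factorization of
the Chebyshev polynomial of the second kind, together with symmetry of
the spectrum, gives
\begin{equation}\label{eq:cheb}
 \left\{\frac{(l+1)\sinh\omega}{\sinh((l+1)\omega)}\right\}^2
 =\prod_{j=1}^l\frac{1-\lambda_j^2}{\cosh^2\omega-\lambda_j^2}
 =\prod_{j=1}^l\frac{\zeta(1-\lambda_j^2)}{1-\zeta\lambda_j^2}
 =\E\zeta^{\tau_l}.
\end{equation}
Here $\tau_l$ is a sum of $l$ independent geometric variables on
$\{1,2,\ldots\}$, the $j$th of which is at least $k$ with probability
$\lambda_j^{2k-2}$. Define
$$f_l=(l+1)\coth((l+1)\omega)-\coth\omega.$$
Taking the logarithmic derivative of \eqref{eq:cheb} in $\omega$ shows
that $f_l=g_l\tanh\omega=g_l\sqrt{1-\zeta}$. Differentiating the
definition of $f_l$ in $\omega$ and using \eqref{eq:cheb} again,
\begin{equation}\label{eq:fprime}
 f_l'=\frac{1-\E\zeta^{\tau_l}}{\sinh^2\omega}
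 =\frac{\zeta(1-\E\zeta^{\tau_l})}{1-\zeta}
 =\sum_{k\ge1}\PP(\tau_l\ge k)\zeta^k.
\end{equation}
We also have
\begin{align}
 f_l^2&=l(l+2)-f_l'-2g_l,\label{eq:square}\\
 f_lf_{l+1}&=(l+1)(l+2)+(l+1)g_l-(l+2)g_{l+1}.\label{eq:cross}
\end{align}
To verify these, put $\chi_i=\coth(i\omega)$, so that
$g_l=(l+1)\chi_{l+1}\chi_1-\chi_1^2$. Then expand, using
$\chi_i'=i(1-\chi_i^2)$ for \eqref{eq:square} and
$\chi_i\chi_{i+1}=1+\chi_1(\chi_i-\chi_{i+1})$ for \eqref{eq:cross}.

Fix $k\ge1$ and let $e_l=(l-1)^{-1}\sum_j\lambda_j^{2k}$. Then
$$
 \PP(\tau_l\ge k)\ge\max_j\lambda_j^{2k-2}
 \ge\frac{\sum_j\lambda_j^{2k}}{\sum_j\lambda_j^2}=2e_l,
$$
so \eqref{eq:fprime} and \eqref{eq:square} give
$-[\zeta^k]f_l^2\ge2le_l$. Counting closed walks on the path gives
$$e_l=4^{-k}\sum_w\frac{(l-\mathrm{range}(w))_+}{l-1}.$$
The sum is over nearest neighbour walks on $\mathbb Z$ of length $2k$
from $0$ to $0$, and $\mathrm{range}(w)=\max w-\min w\ge1$. Each term is
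nondecreasing in $l$, and hence so is $e_l$.

We now combine the paths. As $h\le n/2$, we have $q\ge2$. Put
$\theta=r/h$ and $\Delta=e_{q+1}-e_q\ge0$. Then
$(1-\zeta)g^2=h^2\{\theta f_{q+1}+(1-\theta)f_q\}^2$, and
\eqref{eq:cross} gives $-[\zeta^k]f_qf_{q+1}=(2q+1)e_q+q(q+2)\Delta$.
Consequently,
\begin{align*}
 -\frac{[\zeta^k](1-\zeta)g^2}{2h^2}
 &\ge\theta^2(q+1)e_{q+1}+(1-\theta)^2qe_q
   +\theta(1-\theta)\{(2q+1)e_q+q(q+2)\Delta\}\\
 &=(q+\theta)e_q+\theta\Delta\{\theta(q+1)+(1-\theta)q(q+2)\}.
\end{align*}
On the other hand, $c-2=2h/(n-h)$ and $n=h(q+\theta)$ give
$$
 \frac{(c-2)n[\zeta^k]g}{2h^2}
 =(q+\theta)e_q+\theta\Delta\left\{q+\frac q{q-1+\theta}\right\}.
$$
The last bracket is convex in $\theta$. It equals $q+1$ at $\theta=1$,
and at $\theta=0$ it equals $q^2/(q-1)\le q(q+2)$. It is therefore at
most $\theta(q+1)+(1-\theta)q(q+2)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
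Suppose first that $h\le n/2$. Let $\Theta=\zeta\,d/d\zeta$ and
$G=g/4=\sum_kG_k\zeta^k$, so that $G_0=b$. From \eqref{eq:F},
$(\Theta+b)F=GF$, and hence $(\Theta+b)^2F=(\Theta G+G^2)F$. Since
$\Theta(\Theta+cb-1)=(\Theta+b)^2+\{(c-2)b-1\}\Theta-b^2$, we obtain
$$\Theta(\Theta+cb-1)F-\zeta(\Theta+b)^2F=(P_1+P_2)F,$$
where
$$
 P_1=(1-\zeta)G^2-b^2+(c-2)b(G-b),\qquad
 P_2=(1-\zeta)\Theta G-(G-b).
$$
Both series have constant term zero. For $k\ge1$,
Lemma~\ref{lem:trace} gives $[\zeta^k]P_1\le0$, and
$[\zeta^k]P_2=(k-1)(G_k-G_{k-1})\le0$ because $\rho(B_h)\le1$. All
coefficients of $F$ are nonnegative. Reading off the coefficient of
$\zeta^{j+1}$ therefore gives
$$(j+1)(cb+j)F_{j+1}\le(b+j)^2F_j.$$
By \eqref{eq:F}, this says $\E V^{j+1}/\E V^j\le(b+j)/(cb+j)$.

Suppose now that $h>n/2$, and let $d=n-h$. The nonzero eigenvalues of
$B_h$ are $\pm1/2$, each with multiplicity $d$. So
$F=(1-\zeta/4)^{-d/2}$ and
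\begin{equation}\label{eq:largelag}
 \frac{\E V^{j+1}}{\E V^j}=\frac{d/2+j}{4(b+j)}.
\end{equation}
This is at most $(b+j)/(cb+j)$, since
$$
 4(b+j)^2-(d/2+j)(cb+j)=3j^2+\frac{j}{2d}(4nd-d^2-n^2)\ge0
$$
for $(2-\sqrt3)n\le d\le n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Let $\Lambda=\log(e/u)$. By increasing $C$, we may assume that
$\Lambda^2/n$ is below a small absolute constant. In particular, $n$ is
large. Choose $t$ with $p(t)=u$ and set $z=t\sqrt{\nu-1/2}$.
Lemma~\ref{lem:wallace} gives $u\le2\Pb(z)\le e^{-z^2/2}$, so
$z^2\le2\Lambda$.

The gamma representation in the proof of Lemma~\ref{lem:factor} and the
inequality $1+w\lambda_i^2\ge(1+w)^{\lambda_i^2}$ yield
$$
 \frac{\E V^{-1}}{b-1}=\int_0^\infty\prod_i(1+w\lambda_i^2)^{-1/4}dw
 \le\int_0^\infty(1+w)^{-(n-h)/8}dw=\frac8{n-h-8}.
$$
For $b\ge1$, the function $w\mapsto\PP(\sqrt U\ge w)$ is convex and
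nonincreasing on $[0,\infty)$. Jensen's inequality and
$\E V^{-1/2}\le(\E V^{-1})^{1/2}$ then give
$$
 \PP(pv_h\le u)=\PP(UV\ge t^2)\ge\PP(U\ge y),\qquad
 y=\frac{2(n-4)t^2}{n-h-8}=\frac{2z^2}n\{1+O(1/n)\}.
$$
By Lemma~\ref{lem:wallace}, the right side is at least
$2\Pb(z(1+C\Lambda/n))$. By \eqref{eq:mills}, this is at least
$2\Pb(z)e^{-C\Lambda^2/n}\ge u(1-C\Lambda^2/n)$.

(b) Integrating the tail bound gives
$(n-h)/\{n(n+2)\}=\E UV\le1/(\nu'+1)$, which implies the first claim. If
$n=2h$, then $V=1/4$. Letting $t\downarrow0$ in the tail bound gives
$$
 \frac{\Gamma(\nu'/2+1/2)}{\Gamma(\nu'/2)}
 \le\frac{2\,\Gamma(n/4+1/2)}{\Gamma(n/4)}.
$$
We may assume $\nu'\ge\nu$. Since
$\{\Gamma(a+1/2)/\Gamma(a)\}^2=a-1/4+O(1/a)$, we get
$\nu'\le2(n-1)+1/2+O(1/n)=\nu+O(1/n)$.

(c) Let $d=n-h$ and $d/n\to\xi\in(0,2-\sqrt3)$, so that $\xi+1/\xi>4$.
By \eqref{eq:largelag}, the ratio of $\E(UV)^j$ to the $j$th moment of
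$\Beta(1/2,\nu/2)$ is
$$\prod_{i=0}^{j-1}\frac{(d/2+i)\{(\nu+1)/2+i\}}{4(b+i)(b+1/2+i)}.$$
Uniformly over $x=i/n\in[0,1]$, the $i$th factor equals
$$\frac{1/4+x(\xi+1/\xi)/2+x^2}{1/4+2x+4x^2}+o(1).$$
This fraction exceeds one on some interval $0<x\le\epsilon$. For
$j=\lfloor\epsilon n\rfloor$, the product therefore tends to infinity,
whereas \eqref{eq:main} would force it to be at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
For the upper bound, we may assume that $\E X_1^2=1$ and that $n$ is
large. Let $d=n-h\ge n/4$, $z=t\sqrt{\nu-1/2}$, and
$z_0=\sqrt{s\log n}$. It suffices to prove
\begin{equation}\label{eq:goal}
 \PP(|\hat\eta_h|\ge t)\le(1+Cn^{-\delta})\,2\Pb(z)+Cr_n,
 \qquad 0\le z\le z_0.
\end{equation}
Indeed, in this range Lemma~\ref{lem:wallace} and \eqref{eq:mills} give
$2\Pb(z)\le(1+Cn^{-\delta})p(t)$. For $z>z_0$, monotonicity bounds the
probability by $Cn^{-s/2}+Cr_n\le Cr_n$.

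\emph{The denominator.}
We have $\E\min(X_1^2,n^{1/4})\ge1-\mu n^{-(s-2)/8}$. By Hoeffding's
inequality, $\|X\|^2\ge n(1-\mu n^{-(s-2)/8}-n^{-1/8})$ outside an event
of probability at most $\exp(-2n^{1/4})$. Off that event,
$|\hat\eta_h|\ge t$ implies $|S|\ge z(1-Cn^{-\delta})$, where
$S=d^{-1/2}\sum_iX_iX_{i+h}$.

\emph{Blocks.}
List the $d$ products $X_iX_{i+h}$ path by path. They form a 1-dependent
sequence of centred uncorrelated variables, with unit variance and $s$th
absolute moment at most $\mu^2$. Delete every
$\lceil\sqrt n\rceil$th term and write $S=S_0+\sum_jY_j$. Here $S_0$
collects the deleted terms and the $Y_j$ collect the remaining runs.
There are at most $\sqrt n+1$ runs. They are independent, and
$\sum_j\E Y_j^2=1+O(n^{-1/2})$.

Let $Y$ be $S_0$ or one of the $Y_j$, and let $s'=\min(s,3)$. Separating
alternate terms writes $Y$ as two sums of independent variables. By
\eqref{eq:FN},
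$$
 \PP(|Y|\ge w)\le Cn^{(1-s)/2}w^{-s}+4e^{-c_1w^2\sqrt n},
 \qquad \E|Y|^{s'}\le Cn^{-s'/4}.
$$
Put $\kappa=(s'-2)/4$ and $y=(\kappa/8)\sqrt{(\log n)/s}$. Then
$$
 \PP(|S_0|\ge n^{-1/(4s)})+\sum_j\PP(|Y_j|>y)\le Cr_n,
 \qquad \sum_j\E|Y_j|^{s'}\le Cn^{-\kappa}.
$$
Let $\bar Y_j=Y_j\mathbf 1\{|Y_j|\le y\}$ and $\bar S=\sum_j\bar Y_j$.
We have shown that
\begin{equation}\label{eq:reduce}
 \PP(|\hat\eta_h|\ge t)\le\PP(|\bar S|\ge x)+Cr_n,\qquad
 x=\{z(1-Cn^{-\delta})-n^{-1/(4s)}\}_+.
\end{equation}

\emph{Tilting.}
Let $K(w)=\log\E e^{w\bar S}$, and let $\E_w$ denote expectation under
the measure with density $e^{w\bar S-K(w)}$. The $\bar Y_j$ remain
independent under this measure. As $y\ge1$, we have
$K'(0)=O(n^{-\kappa})$ and $K''(0)=1+O(n^{-\kappa})$. For
$0\le w\le z_0$, the tilted law of each $\bar Y_j$ has density at most
$e^{2z_0y}=n^{\kappa/4}$ with respect to its original law. Hence
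$$
 |K'''(w)|\le\sum_j\E_w|\bar Y_j-\E_w\bar Y_j|^3
 \le Cn^{\kappa/4}y^{3-s'}n^{-\kappa}\le Cn^{-\kappa/2}.
$$
With $\varepsilon=n^{-\kappa/3}$, Taylor's theorem gives
$K(x)=x^2/2+O(\varepsilon)$, $K'(x)=x+O(\varepsilon)$, and
$K''(x)=1+O(\varepsilon)$. By the Berry--Esseen theorem, the law of
$\bar S-x$ under $\E_x$ is within $O(\varepsilon)$ of the standard
normal law in Kolmogorov distance. The function
$w\mapsto e^{-xw}\mathbf 1\{w\ge0\}$ has total variation at most two, so
\begin{align*}
 \PP(\bar S\ge x)
 &=e^{K(x)-x^2}\,\E_x\left[e^{-x(\bar S-x)}\mathbf 1\{\bar S\ge x\}\right]\\
 &\le e^{O(\varepsilon)}\left\{\Pb(x)+C\varepsilon e^{-x^2/2}\right\}
 \le\{1+C\varepsilon(1+x)\}\Pb(x).
\end{align*}
The same bound holds for $-\bar S$. Now \eqref{eq:reduce} and
\eqref{eq:mills} give \eqref{eq:goal}.

\emph{The lower bound.}
Let $L=(8sn\log n)^{1/4}$. Let $X_1$ be symmetric, with $|X_1|=L$ with
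probability $L^{-s}$ and $|X_1|=1$ otherwise. Then $\E X_1^2\ge1$ and
$\E|X_1|^s\le2$. Choose and order $\lceil d/2\rceil$ disjoint pairs
$\{i,i+h\}$, and call a pair large if both of its entries have modulus
$L$. Since $nL^{-2s}\to0$, some pair is large with probability at least
$c_1nL^{-2s}$, which is a constant multiple of $r_n$.

Condition on the position of the first large pair. Every other entry
then has modulus $L$ with probability at most $L^{-s}$. By Markov's
inequality, with conditional probability at least $1/2$,
$$\|X\|^2\le n+2L^2+2nL^{2-s}\le2n.$$
Given all the moduli, the signs of the products $X_iX_{i+h}$ are
independent and uniform, because the underlying graph is a forest. So
$|\sum_iX_iX_{i+h}|\ge L^2$ with conditional probability at least $1/2$
whenever a large pair exists. Therefore
$\PP(|\hat\eta_h|\ge t)\ge c_sr_n$ for $t=L^2/(2n)$. Finally,
$\nu-1/2\ge n$ and Lemma~\ref{lem:wallace} give
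$u:=p(t)\le e^{-nt^2/2}=n^{-s}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Let $N=n(n+2)/(n-h)$ and $z=t\sqrt N$. Substituting $e^{-x^2/(2\alpha)}$
for the variable in the beta integral gives
$$
 Q(t)=2\int_z^\infty\phi(x)w(x)\,dx,\qquad
 w(x)=\left\{\frac{x^2/(2\alpha)}{1-e^{-x^2/(2\alpha)}}\right\}^{1/2}.
$$
The weight $w$ increases in $x$, so $Q(t)/\{2\Pb(z)\}\ge Q(0)=C_0$. It
also exceeds one and decreases in $\alpha$, and $\alpha\le256$ for
$n\ge6$. Hence $C_0\ge1+2\epsilon_0$ for an absolute $\epsilon_0>0$.

By Lemma~\ref{lem:wallace} and $-\log(1-t^2)\ge t^2(1+t^2/2)$,
$$p(t)\le2\Pb\left(z\sqrt{\frac{n-1}{n+2}\Big(1+\frac{t^2}2\Big)}\right).$$
If $t^2\ge6/(n-1)$, this is at most $2\Pb(z)$. Otherwise $z$ is bounded
by an absolute constant, and \eqref{eq:mills} gives
$p(t)\le(1+C/n)2\Pb(z)$. This proves $(1+\epsilon_0)p\le Q$ for large
$n$. For $u=e^{-(n-2)t^2/64}$, the event $\{pv_\vee\le u\}$ equals
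$\{pv_h\le p(t)\}$ when $t\le1$, and it is empty when $t>1$. The
remaining claims follow from Theorems~\ref{thm:main} and~\ref{thm:iid}.
\end{proof}

\subsection{Technical Results}

The following comparison is a form of the bounds of \citet{Wallace} for
Student's distribution. We include its short proof.

\begin{lemma}\label{lem:wallace}
For $b>1/4$, $U\sim\Beta(1/2,b)$, and $0\le y<1$,
$$
 2\Pb\left(\sqrt{-2b\log(1-y)}\right)\le\PP(U\ge y)\le
 2\Pb\left(\sqrt{-(2b-1/2)\log(1-y)}\right).
$$
\end{lemma}

\begin{proof}
With $\beta=b-1/4$, the density of $-\log(1-U)$ is proportional to
$$e^{-bw}(1-e^{-w})^{-1/2}=e^{-\beta w}\{2\sinh(w/2)\}^{-1/2}.$$
Its ratio to $w^{-1/2}e^{-bw}$ is increasing, and its ratio to
$w^{-1/2}e^{-\beta w}$ is decreasing. So $-\log(1-U)$ lies between
$Z^2/(2b)$ and $Z^2/(2\beta)$ in the stochastic order, for $Z$ standard
normal.
\end{proof}

The standard bound $\phi(x)/\Pb(x)\le x+1$ for $x\ge0$ integrates to
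\begin{equation}\label{eq:mills}
 \Pb(x')\ge\Pb(x)\,e^{-(x'-x)(x'+1)},\qquad 0\le x\le x'.
\end{equation}
Lastly, let $\xi_i$ be independent and centred, with sum $S$ and total
variance $\sigma^2>0$. For $s\ge2$ and $w>0$, the Fuk--Nagaev inequality
\citep{Nagaev} and Rosenthal's inequality \citep{Petrov} state that
\begin{equation}\label{eq:FN}
\begin{split}
 \PP(|S|\ge w)&\le Cw^{-s}\sum_i\E|\xi_i|^s+2e^{-c_1w^2/\sigma^2},\\
 \E|S|^s&\le C\Big(\sum_i\E|\xi_i|^s+\sigma^s\Big),
\end{split}
\end{equation}
with constants depending only on $s$. The Berry--Esseen theorem
\citep{Petrov} bounds the Kolmogorov distance between $S/\sigma$ and the
standard normal law by an absolute constant times
$\sigma^{-3}\sum_i\E|\xi_i|^3$.

\begin{thebibliography}{99}\small

\bibitem[Bell and Doksum(1965)]{BD}
C.~B. Bell and K.~A. Doksum. Some new distribution-free statistics.
\emph{Annals of Mathematical Statistics}, 36:203--214, 1965.

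\bibitem[Biswas and Kashlak(2026)]{BK}
A.~Biswas and A.~B. Kashlak. Random invariance testing on quadratic form
statistics with application to autocorrelation. arXiv:2608.25918, 2026.

\bibitem[Butler and Paolella(2008)]{BP}
R.~W. Butler and M.~S. Paolella. Uniform saddlepoint approximations for
ratios of quadratic forms. \emph{Bernoulli}, 14:140--154, 2008.

\bibitem[Daniels(1956)]{Daniels}
H.~E. Daniels. The approximate distribution of serial correlation
coefficients. \emph{Biometrika}, 43:169--185, 1956.

\bibitem[Dixon(1944)]{Dixon}
W.~J. Dixon. Further contributions to the problem of serial correlation.
\emph{Annals of Mathematical Statistics}, 15:119--144, 1944.

\bibitem[Dufour and Roy(1985)]{DR}
J.-M. Dufour and R.~Roy. Some robust exact results on sample
autocorrelations and tests of randomness. \emph{Journal of
Econometrics}, 29:257--273, 1985.

\bibitem[Dufour et~al.(2006)]{DFH}
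J.-M. Dufour, A.~Farhat, and M.~Hallin. Distribution-free bounds for
serial correlation coefficients in heteroskedastic symmetric time
series. \emph{Journal of Econometrics}, 130:123--142, 2006.

\bibitem[G\"otze and Tikhomirov(2002)]{GT}
F.~G\"otze and A.~Tikhomirov. Asymptotic distribution of quadratic forms
and applications. \emph{Journal of Theoretical Probability},
15:423--475, 2002.

\bibitem[Hallman(2024)]{Hallman}
E.~Hallman. Extremal bounds for Gaussian trace estimation.
arXiv:2411.15454, 2024.

\bibitem[Hannan(1955)]{Hannan}
E.~J. Hannan. Exact tests for serial correlation. \emph{Biometrika},
42:133--142, 1955.

\bibitem[Imhof(1961)]{Imhof}
J.-P. Imhof. Computing the distribution of quadratic forms in normal
variables. \emph{Biometrika}, 48:419--426, 1961.

\bibitem[James(2010)]{James}
L.~F. James. Dirichlet mean identities and laws of a class of
subordinators. \emph{Bernoulli}, 16:361--388, 2010.

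\bibitem[Leipnik(1947)]{Leipnik}
R.~B. Leipnik. Distribution of the serial correlation coefficient in a
circularly correlated universe. \emph{Annals of Mathematical
Statistics}, 18:80--87, 1947.

\bibitem[Michel(1976)]{Michel}
R.~Michel. Nonuniform central limit bounds with applications to
probabilities of deviations. \emph{Annals of Probability}, 4:102--106,
1976.

\bibitem[Nagaev(1979)]{Nagaev}
S.~V. Nagaev. Large deviations of sums of independent random variables.
\emph{Annals of Probability}, 7:745--789, 1979.

\bibitem[Ogawara(1951)]{Ogawara}
M.~Ogawara. A note on the test of serial correlation coefficients.
\emph{Annals of Mathematical Statistics}, 22:115--118, 1951.

\bibitem[Petrov(1995)]{Petrov}
V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford
University Press, 1995.

\bibitem[Pinelis(1994)]{Pinelis}
I.~Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test
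under a symmetry condition. \emph{Annals of Statistics}, 22:357--368,
1994.

\bibitem[von Neumann(1941)]{vN}
J.~von Neumann. Distribution of the ratio of the mean square successive
difference to the variance. \emph{Annals of Mathematical Statistics},
12:367--395, 1941.

\bibitem[Wallace(1959)]{Wallace}
D.~L. Wallace. Bounds on normal approximations to Student's and the
chi-square distributions. \emph{Annals of Mathematical Statistics},
30:1121--1130, 1959.

\bibitem[Zou et~al.(2026)]{Zou}
M.~Zou, J.~Xu, P.~Ding, and F.~Han. Decoupling and randomization for
double-indexed permutation statistics. arXiv:2601.20018, 2026.

\end{thebibliography}
\end{document}
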